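# On Dynamic Programming and the Cost of Removing Clairvoyance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixing the random seed makes any simulator deterministic. If few states are then reachable at each step, dynamic programming solves the problem in time linear in the horizon. Its answer belongs to the wrong agent-environment boundary, because it uses future noise. We ask how much of this efficiency survives when that knowledge is removed. Suppose that under every seed at most $K$ states are reachable per step. We show that the optimal value of the stochastic MDP can be estimated to accuracy $\epsilon$, and an $\epsilon$-optimal policy executed, with $\exp(\log^{O(K)}(HA/\epsilon))$ simulator calls, where $H$ is the horizon and $A$ is the number of actions. For fixed $K$ this is quasi-polynomial, and it needs no assumption on the state space, the noise or the value functions. We also show that the cost must be exponential in $K$, and exponential in $H$ if noise cannot be reused across states.

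## 1 Introduction

Consider a battery with a few charge levels that trades against electricity prices. The prices come from a large generative model and depend on the whole past. For one simulated price path, the best schedule is found by filling in a table with one row per charge level and one column per time step.

Does that make the real problem easy?

The table is computed at what Jiang (2019) calls *boundary 0*, where the seed is part of the state and all transitions are deterministic (Ng and Jordan, 2000). Jiang asks why algorithms for deterministic systems are not used everywhere, given that this boundary always exists. He answers that they target an agent who knows the future, and shows that its demonstrations can be useless. This leaves a quantitative question: when a problem is easy at boundary 0, what does it cost to solve it for an agent who does not know the future?

General planners need a number of simulator calls exponential in the horizon (Kearns et al., 2002). The small table does not help them directly. Each exact Bellman backup takes an expectation over a new price history, so estimates are nested $H$ deep. Function approximation avoids the nesting, but relies on assumptions such as realizability, which Jiang shows to be boundary dependent and unverifiable from natural data.

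We prove that polylogarithmic nesting suffices whenever the table has a bounded number of rows (Theorem 8). The agent may make a consequential decision at every step, so the search tree of a single seed can have $A^H$ leaves. The result covers optimal switching among finitely many modes, bounded inventories and bounded queues, all under arbitrary input processes. We know of no published bound for this class that is subexponential in $H$.

The proof moves the boundary. We fix a policy and treat its trajectory as part of the environment. Any other policy leaves this trajectory and returns to it, and while away it has one row fewer to use. Induction on the number of rows finds good excursions, and a pricing scheme with few rounds combines them (Sections 4 and 5).

## 2 Preliminaries

**MDPs and Simulators.** An MDP has horizon $H\ge2$, $A$ actions, an arbitrary measurable state space and an initial state $s_0$. It is given by a simulator
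$$(r_t,s_{t+1})=T_t(s_t,a_t,\sigma_t),\qquad r_t\in[0,1],$$
with independent noise variables $\sigma_0,\dots,\sigma_{H-1}$. Their sequence is the *seed*. We write $v^\star$ for the optimal expected total reward of a policy that sees only past and current states.

A planner may draw fresh copies of $\sigma_t$ and test states for equality. It may also evaluate $T_t$ on any stored state, action and noise value, which counts as one *call*. Its cost is the number of calls and elementary operations, with real arithmetic at unit cost.

**Width.** The simulator has *width* at most $K$ if, for every seed and every $t$, at most $K$ distinct states can be reached at time $t$ as the actions vary. Dynamic programming then solves each seed with $HKA$ calls.

The main example has states $(x,k)$, where $x$ is an arbitrary uncontrolled process and $k$ takes $K$ values. The transitions of $k$ may depend on $x$, the action and the noise. The definition does not require such a factorization.

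**Notation.** Let $[K]=\{1,\dots,K\}$ and $\Lambda=\lceil\log_2H\rceil+1$.

## 3 Case Study: What Boundary 0 Does Not Provide

Two negative results determine the form a guarantee can take. Their proofs are in Appendix A.

**Wide Tables.** At boundary 0 the cost is linear in $K$. This does not carry over.

**Theorem 1.** *Let $K\ge3$ be prime. A planner that estimates $v^\star$ within $1/10$ with probability $2/3$, on all simulators of width $K$ with $A=H=K$, needs at least $2^{K-1}$ calls in the worst case.*

In these instances the clairvoyant value is 1 for every seed, so it says nothing about $v^\star$.

**Ordinary Resets.** One might discard the seed and simply reset to previously visited states. This also fails.

**Proposition 2.** *Suppose every call uses fresh noise that the planner can neither see nor reuse. Then estimating $v^\star$ within $1/10$ with probability $2/3$ needs more than $2^{H-2}$ calls, already for $K=A=2$.*

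A fast planner must therefore share noise across states, while keeping future noise out of the decisions it evaluates.

## 4 Planning around a Single Track

### 4.1 Systems and Nested Simulation

The induction uses a slightly more general model. A *system of width $K$* has three parts:

- an uncontrolled Markov chain $\xi_0,\dots,\xi_H$, which records its own past and can be sampled forward from any stored value;
- live states $[K]$, and an absorbing exit state $\bot$ with zero reward;
- for each live $k$ and action $a$, a reward $r_t(k,a)$ and a successor $\phi_t(k,a)\in[K]\cup\{\bot\}$, both read off $\xi_{t+1}$.

Write $\mathbb E_t$ and $\Pr_t$ for conditioning on $\xi_t$. The optimal values satisfy $V_H=0$, $V_t(\bot)=0$ and
$$V_t(k)=\max_a\mathbb E_t\big[r_t(k,a)+V_{t+1}(\phi_t(k,a))\big].$$

A simulator of width $K$ gives such a system. Let $\xi_t$ contain $\sigma_0,\dots,\sigma_{t-1}$ and a list of the reachable states, padded by repetition. By backward induction, $V_t(k)$ is the MDP's optimal value at the $k$-th listed state.

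**Layers.** The algorithm repeatedly appends its own estimates to $\xi_t$. They are computed by fresh side simulations from $\xi_t$, using either Monte-Carlo rollouts or a solver for width $K-1$. We call one such enlargement a *layer*, and the number of nested layers the *depth*.

A layer reveals nothing about the actual future of the underlying chain. It therefore leaves all previously defined conditional expectations and optimal values unchanged. We keep the notation $\xi_t$ for the enlarged chain. Appendix B shows that we may treat every estimate as surely within its tolerance, and that the cost is exponential only in the depth.

**Normalization.** A system is *normalized* if $|r|\le1$ and $0\le V\le1$ everywhere. We assume this until Section 5.2, and add two kinds of action:

1. At state $k$, the agent may act as if it were at any other live state, for a fee of 1.
2. Every action, including those just added, has a *closed* version. It replaces a move to $\bot$ by a move to state 1, for a fee of 1.

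Since $0\le V\le1$, neither addition changes $V$. There are now $2KA$ actions, and rewards lie in $[-3,1]$.

### 4.2 Tracks, Excursions and Prices

Fix a start $(t_0,k_0)$ and a stopping time $\tau$ with $t_0\le\tau\le H$. We call $[t_0,\tau)$ the *window*. In this subsection, sums over $t$ range over the window and $\mathbb E=\mathbb E_{t_0}$.

Let $J(\pi)$ be the expected reward of policy $\pi$ in the window. Let $U_t(k)$ be the optimal value when rewards stop at $\tau$, and let $U^\circ_t(k)$ be the same value with only closed actions allowed.

A *track* $Z$ is a policy from $(t_0,k_0)$ that uses only closed actions. Its states $z_t$ and rewards $\rho_t$ are functions of the chain, so we can regard them as part of the environment.

What follows applies with either all actions allowed ($W=U$) or only closed actions allowed ($W=U^\circ$). Define the track's losses and its gap by
$$\ell_t=W_t(z_t)-\mathbb E_t[\rho_t+W_{t+1}(z_{t+1})]\in[0,4H],\qquad G=W_{t_0}(k_0)-J(Z)=\mathbb E\sum_t\ell_t.$$
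The algorithm does not know these quantities.

An *excursion* at time $t$ is a policy started from $z_t$. It ends at the first $u>t$ at which its state is $z_u$ or $u=\tau$. In particular, an excursion that exits lasts until $\tau$. If it collects rewards $r_v$, its *gain* is
$$g=\sum_{v=t}^{u-1}(r_v-\rho_v)\le4H.$$

Excursions compete for time, so we charge for time. Given prices $p_v\ge0$, each determined by $\xi_v$, let
$$N_t=\max_{\text{excursions at }t}\ \mathbb E_t\Big[g-\sum_{v=t}^{u-1}p_v\Big],\qquad \Phi=\mathbb E\sum_tp_t.$$
After its first step an excursion avoids the track until it ends. Computing $N_t$ is therefore a problem of width $K-1$.

Set $\eta=1/(1000H)$ and $\bar p=8H$.

**Lemma 3.** *Given prices in $[0,\bar p]$, three layers suffice to construct a policy $\pi$ and an adapted set $B$ of busy times such that $N_t\le2\eta$ for all $t\notin B$, and*
$$\mathbb E\sum_{t\in B}p_t\ \le\ J(\pi)-J(Z)\ \le\ \mathbb E\sum_{t\in B}\ell_t.\tag{1}$$

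A *round at rate $\alpha$* applies Lemma 3 and then replaces $p_t$ by $\min\{\bar p,(1+\alpha)p_t\}$ for $t\in B$.

**Lemma 4.** *Suppose all prices start at $p_{\min}$ or higher, and $(1+\alpha)^np_{\min}\ge\bar p$. After $n$ rounds, $G\le\Phi+2\eta H$.*

We use rounds in two ways. With closed actions, the policies they produce are again tracks, so we can iterate.

**Lemma 5 (Improving a track).** *With $O(\Lambda^3)$ layers, any track $Z$ can be replaced by a track $Z'$ on the same window with*
$$J(Z')\ge\max\{J(Z),\ U^\circ_{t_0}(k_0)-1\}.$$

When exits are allowed, an improved policy need not be a track. We then use the prices to measure the gap directly.

**Lemma 6 (Measuring the gap).** *Given a track with $U_{t_0}(k_0)-J(Z)\le\Gamma$, where $\Gamma\ge1$, one can estimate $U_{t_0}(k_0)$ within $0.01$ using $O(\Gamma^6\Lambda^2)$ layers.*

The proofs are in Appendix C.

## 5 Case Study: Simulators of Bounded Width

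### 5.1 Choosing the Window

Lemma 6 needs a track with a polylogarithmic gap. On the full horizon there may be none, since staying alive can be expensive long after an optimal policy has exited. A short window has a good track but may omit most of the value. The next lemma finds a window that meets both needs.

**Lemma 7.** *In a normalized system, depth $O(\Lambda^4)$ suffices to construct a window and a track with*
$$V_{t_0}(k_0)-0.01\le U_{t_0}(k_0)\le V_{t_0}(k_0),\qquad U_{t_0}(k_0)-J(Z)\le551\Lambda^3.$$

The construction doubles windows recursively and reoptimizes the track after each doubling. If the best track becomes expensive, then the optimal policy exits within the window with probability $\Omega(\Lambda^{-2})$. This lets us detect exits without knowing the optimal policy.

### 5.2 Main Result

Lemmas 6 and 7 solve a normalized system to constant accuracy. For a general system, we subtract the current value estimates and rescale to obtain a normalized one. Solving it halves the error. The proofs for this section are in Appendix D.

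**Theorem 8.** *There is an absolute constant $c$ and a planner with the following property. Given $K$, $\epsilon,\delta\in(0,1)$ and any simulator of width at most $K$, it returns $\hat v$ with $|\hat v-v^\star|\le\epsilon$ with probability at least $1-\delta$. Its cost is at most*
$$\exp(L^{cK})\,\log(2/\delta),\qquad L=\log_2(4HA/\epsilon).$$

**Corollary 9.** *A randomized Markov policy with expected return at least $v^\star-\epsilon$ can be executed at cost $\exp(L^{O(K)})$ per episode.*

## 6 Further Discussions

### 6.1 Which Quantities Depend on the Boundary?

Width depends on how the simulator uses its noise. The same MDP can have one implementation of width 2 and another of width $2^H$. The value estimated in Theorem 8 is the same for both, so the choice of boundary 0 affects only the cost.

The width bound may also fail occasionally. If it fails with probability $\zeta$ over the seed, we make all states exit at the first overflow. This changes the value by at most $\zeta H$.

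### 6.2 On Imitation Learning

Jiang (2019) observes that a planner which clones the pseudorandom generator can be a useless teacher. The teacher in Corollary 9 has an action distribution that depends only on the time and the current state, so a learner who sees that state has all the information the teacher uses. Parts of the state that are hidden from the learner remain a separate issue (Jiang, 2025).

### 6.3 Relation to Other Planners

The closest work is by Goldberg and Chen (2018), from whom we take the strategy of limiting the depth of nested simulation. For optimal stopping with payoffs in $[0,1]$, they obtain cost $\exp(O(\epsilon^{-2}))H^{O(1/\epsilon)}$. That problem has one irreversible decision, whereas ours can have $H$ interacting decisions.

Cetin, Chen and Goldberg (2025) simulate gradient methods recursively for online packing. They achieve error $\epsilon H$ at a cost exponential in a power of $1/\epsilon$, and allow many resources. For a fixed total error, their bound is exponential in a power of $H$. Beck et al. (2023) treat general discounted MDPs at cost polynomial in $1/\epsilon$, with an exponent that grows with the effective horizon.

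Information relaxations (Brown et al., 2010) give upper bounds whose quality depends on a supplied penalty. Hindsight learning (Sinclair et al., 2023) has guarantees that include a hindsight bias. Theorem 8 needs no penalty and has no such bias term.

Our multiplicative prices follow packing algorithms (Luby and Nisan, 1993; Garg and Könemann, 2007). The rescaling step uses potential-based shaping (Ng et al., 1999). The new ingredients are the reduction in width through excursions and the construction of the window.

### 6.4 Limitations

The exponent in Theorem 8 is far too large for practical use. We do not determine whether polynomial cost is possible for every fixed $K$. Our upper bound is also doubly exponential in $K$, while the lower bound is singly exponential.

## A Proofs for Section 3

**Proof of Theorem 1.** We combine recursive secret sharing (Shamir, 1979) with the soundness argument for sum-check (Lund et al., 1992).

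Let $d=K-1$. For words $w$ over $\mathbb F_K\setminus\{0\}$, draw independent uniform $Y(w)\in\mathbb F_K$. Choose a root label $X(\emptyset)\in\{0,1\}$ and set $X(w\sigma)=X(w)+\sigma Y(w)$.

A state is a pair $(w,k)$, initially $(\emptyset,0)$. The noise is uniform on $\mathbb F_K\setminus\{0\}$. For the first $d$ steps, action $a\in\mathbb F_K$ leads to $(w\sigma,k+\sigma a)$. The last step pays $\mathbb 1\{k=X(w)\}$ and terminates. The width is at most $K$.

If $X(\emptyset)=0$, playing $a=Y(w)$ earns 1. If $X(\emptyset)=1$, the discrepancy $e=k-X(w)$ starts nonzero. Its next value is $e+\sigma(a-Y(w))$, which for $e\ne0$ vanishes for at most one $\sigma$. Hence $v^\star\le1-(1-1/d)^d\le3/4$. The planner must distinguish these two cases.

A call reveals at most one leaf label. We claim that, in a tree of depth $j$, the joint law of fewer than $2^j$ leaf labels does not depend on the root label. This is trivial for $j=0$. For $j>0$, at most one child subtree contains $2^{j-1}$ or more of the leaves. The subtrees are independent given the children's labels, and by induction only that child's label can affect the joint law. That label is uniform whatever the root label is, which proves the claim.

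Given the planner's coins, any transcript is an event about fixed leaves. With fewer than $2^d$ calls, its probability is therefore the same in both cases. ∎

**Proof of Proposition 2.** We use a combination lock with rich observations, in the style of Krishnamurthy et al. (2016). Draw $a^\star\in\{0,1\}^H$ uniformly, and let $\theta\in\{0,1\}$. The states in each layer are the pairs in $\{\text{good},\text{bad}\}\times[n]$, renamed by a secret uniform permutation. The initial state is good.

The noise $\sigma_t$ is uniform on $[n]$. The next state is $(\text{good},\sigma_t)$ if the current state is good and $a_t=a_t^\star$, and is $(\text{bad},\sigma_t)$ otherwise. The only reward is $\theta$, paid on reaching a good state at time $H$. The width is 2 and $v^\star=\theta$.

In $m$ calls, the noise values are distinct except with probability $m^2/n$. Given this event, the returned names are distinct and uniform, so under $\theta=0$ the calls are independent of $a^\star$. Each call in the last layer completes one action sequence. The runs under $\theta=0$ and $\theta=1$ coincide unless one of these sequences is $a^\star$.

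The total variation distance between the runs is thus at most $m2^{-H}+m^2/n$. This is below $1/3$ when $m\le2^{H-2}$ and $n$ is large. ∎

## B Accuracy and Cost of Layers

An *extension* of $\xi$ is a chain $(\xi_t,y_{\le t})$ in which $y_t$ is computed from $\xi_t$, $y_{<t}$ and fresh randomness. The computation may run the sampler for $\xi$ on the side. The actual $\xi_{t+1}$ is drawn independently of these simulations, given $\xi_t$.

The future of $\xi$ is therefore independent of $y_{\le t}$ given $\xi_t$. Conditional expectations of functions of $\xi$ are unchanged, and by backward induction so are optimal values.

**Cost.** In a layer, each estimate has a target and a tolerance. It is the median of $m$ independent trials, each of which meets the tolerance with probability at least $3/4$. A trial is an empirical average or a run of a solver.

Suppose one trial of everything in a layer costs at most $Q$ operations and steps of the chain below it. Then the layer multiplies the cost of a step by at most $mQ$.

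We also run several extensions consecutively, each starting when the previous one ends. Each runs directly on the same underlying chain, so their costs add. We count this as one level of depth beyond their maximum, and take $Q$ to be at least their number. A computation of depth $D$, including its final estimates, costs at most $(mQ)^D$.

**Accuracy.** Consider an ideal run in which any estimate that misses its tolerance is replaced by its target, including within side simulations. Every chain in this run is a valid Markov chain, so each trial has its stated guarantee. A solver's internal failures are included in its failure probability of $1/4$.

By Hoeffding's inequality, each median needs replacement with conditional probability at most $e^{-m/8}$. The real and ideal runs can be coupled to agree until the first replacement. They therefore differ with probability at most $(mQ)^De^{-m/8}$, which is at most $1/4$ for a suitable $m=O(D\log(2DQ))$.

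It thus suffices to analyze the ideal run, and
$$\log(\text{cost})=O(D\log(2DQ)).\tag{2}$$

## C Proofs for Section 4

**Proof of Lemma 3.** Define a system whose live states at time $v<\tau$ are $[K]\setminus\{z_v\}$, with rewards $r_v-\rho_v-p_v$. Reaching the track, reaching time $\tau$ and reaching $\bot$ all count as exits. From time $\tau$ on, use dummy states with zero reward.

A move to $\bot$ at step $v$ receives the additional reward
$$-\sum_{v<w<\tau}(\rho_w+p_w),$$
evaluated on an independent rollout from $\xi_{v+1}$. This rollout is the first layer. Its conditional mean is exactly the remaining priced gain of the excursion.

The new system has width $K-1$ and rewards bounded by $12H^2$. In the second layer, estimate all its values within $\eta/(8H)$. For $K=1$ there is nothing to estimate.

In the third layer, average one-step samples to estimate all its action values within $\eta/(4H)$. Do the same for a first step from $z_t$. The largest estimate at $z_t$, denoted $\hat N_t$, is within $\eta/(4H)$ of $N_t$.

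The excursion that acts greedily on these estimates loses at most $\eta/(2H)$ per step. Its expected priced gain is thus at least $N_t-\eta/2$, which is nonnegative whenever $\hat N_t>\eta$.

Define $\pi$ as follows. Whenever it is not inside an excursion, it starts the greedy excursion if $\hat N_t>\eta$, and otherwise copies the track's action. Let $B$ be the set of steps covered by its excursions. If $t\notin B$, then $\hat N_t\le\eta$, so $N_t\le2\eta$.

The difference $J(\pi)-J(Z)$ is the expected sum of the excursion gains. Each has nonnegative expected priced gain given its start, which proves the first inequality in (1).

For the second, take an excursion from $t$ that ends at time $u$ in state $k_u$. Optional stopping gives
$$\mathbb E_t\Big[\sum_{v=t}^{u-1}r_v+W_u(k_u)\Big]\le W_t(z_t)=\mathbb E_t\Big[\sum_{v=t}^{u-1}(\rho_v+\ell_v)+W_u(z_u)\Big].$$
Either $k_u=z_u$ or $u=\tau$, so $W_u(k_u)=W_u(z_u)$. Hence $\mathbb E_tg\le\mathbb E_t\sum_{v=t}^{u-1}\ell_v$. Summing over the excursions completes the proof. ∎

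**Proof of Lemma 4.** Prices only rise, so each $N_t$ only falls. If $t$ is not busy in some round, then $N_t\le2\eta$ from that round on. If $t$ is busy in every round, its final price $\bar p$ exceeds every possible gain, so $N_t\le0$. Thus $N_t\le2\eta$ for all $t$ under the final prices.

The trajectory of an optimal policy splits into at most $H$ consecutive excursions that cover the window. A step along the track counts as an excursion of length one. Summing their expected priced gains gives $G-\Phi\le2\eta H$. ∎

**Proof of Lemma 5.** Allow only closed actions. Start all prices at $\eta$ and run $n=\lceil\log_2(\bar p/\eta)\rceil=O(\Lambda)$ rounds at rate 1. The resulting policies $\pi_1,\dots,\pi_n$ are tracks, and (1) gives $J(\pi_i)\ge J(Z)$.

In round $i$, $\Phi$ increases by at most $\mathbb E\sum_{t\in B}p_t\le J(\pi_i)-J(Z)$. By Lemma 4,
$$\sum_{i=1}^n\big(J(\pi_i)-J(Z)\big)\ge\Phi_{\rm final}-\eta H\ge G-0.003.$$

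Estimate each $J(\pi_i)$ within $1/(8n)$ and keep the track with the largest estimate. Its improvement is nonnegative and at least $(G-1/2)/n$. The new gap $G'$ therefore satisfies
$$G'-\tfrac12\le(1-1/n)(G-\tfrac12).$$
Initially $G\le4H$, so $\lceil n\ln(8H)\rceil$ repetitions reduce the gap to at most 1. Each repetition uses $O(n)$ layers. ∎

**Proof of Lemma 6.** Allow all actions and keep the track fixed. Set
$$\alpha=\frac1{1000\Gamma},\qquad b=1+2\Gamma\ln(\bar p/\eta),\qquad n=\lceil b/\alpha^2\rceil.$$
Start all prices at $\eta$ and run $n$ phases. In phase $j$:

1. run enough rounds at rate $\alpha$ for Lemma 4 to apply;
2. let $\Phi_j$ be the resulting value of $\Phi$;
3. divide all prices by $1+\alpha$.

Prices never fall below $\eta(1+\alpha)^{-n}$, so $O(n)$ rounds per phase suffice. The total number of layers is $O(n^2)=O(\Gamma^6\Lambda^2)$. Lemma 4 gives $\Phi_j\ge G-0.002$ for every $j$.

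For the other direction, let $\kappa=\alpha/\ln(1+\alpha)\le2$ and consider the potential
$$\Psi=\mathbb E\sum_t(p_t-\kappa\ell_t\ln p_t).$$
Before the cap $\bar p$ is applied, a round changes $\Psi$ by $\alpha\,\mathbb E\sum_{t\in B}(p_t-\ell_t)$. This is nonpositive by (1). Applying the cap cannot increase $\Psi$, because $x-\kappa\ell_t\ln x$ is increasing for $x\ge\bar p\ge\kappa\ell_t$.

The division at the end of phase $j$ decreases $\Psi$ by exactly $\alpha(\Phi_j/(1+\alpha)-G)$. Initially $\Psi\le1+2\Gamma\ln(1/\eta)$, and always $\Psi\ge-2\Gamma\ln\bar p$. Hence
$$\sum_{j=1}^n\alpha\Big(\frac{\Phi_j}{1+\alpha}-G\Big)\le b.$$
Some $j$ therefore has $\Phi_j\le(1+\alpha)(G+\alpha)\le G+0.003$.

Thus $J(Z)+\min_j\Phi_j$ is within $0.003$ of $U_{t_0}(k_0)$. Estimate $J(Z)$ and each $\Phi_j$ within $0.003$ by rollouts. ∎

## D Proofs for Section 5

**Proof of Lemma 7.** Let $\pi^\star$ be a policy that is optimal from every state and uses only the original actions. Set $R=10\Lambda^2$.

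For each level $j=0,\dots,\Lambda-1$ and any start $(t_0,k_0)$, we construct a *sweep*. It is an extension carrying a stopping time $\tau$, a track $Z$ on $[t_0,\tau)$, and a *flag* event $F$ determined by time $\tau$. It has four properties:

- **(a)** Off $F$, we have $\tau=\min\{t_0+2^j,H\}$.
- **(b)** $J(Z)\ge-10(j+1)$. Moreover, $J(Z)\ge-10$ unless $\Pr_{t_0}(F)=1$.
- **(c)** $U_t^\circ(k)\ge-10(j+1)^2$ for all $t_0\le t\le\tau$ and all live $k$.
- **(d)** Start $\pi^\star$ at time $t_0$ from any live state, and let $X$ be the event that it has exited by time $\tau$. Then $\Pr_{t_0}(F\setminus X)\le R\Pr_{t_0}(X)$.

At level 0, take $\tau=\min\{t_0+1,H\}$, any closed action and $F=\emptyset$.

*Construction at level $j+1$.* Run a level-$j$ sweep $(\tau_1,Z_1,F_1)$. On $F_1$, end the window at $\tau_1$. Otherwise run a second level-$j$ sweep $(\tau_2,Z_2,F_2)$ from the endpoint of $Z_1$, and end the window at $\tau_2$.

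Apply Lemma 5 to the concatenated track to obtain $Z$. Compute an estimate $\hat J$ within 1 of $J(Z)$. If $\hat J<-9$, let $F$ be the whole space. Otherwise let $F=F_1\cup F_2$. Property (a) is immediate.

*Property (b).* If $F_1$ is certain, the concatenated track is $Z_1$. Otherwise its value is at least $-10-10(j+1)$. Lemma 5 does not decrease the value, so $J(Z)\ge-10(j+2)$. If $F$ is not certain, then $\hat J\ge-9$ and so $J(Z)\ge-10$.

*Property (c).* From a point in the second window, use the induction hypothesis. From a point in the first, use an optimal closed policy until $\tau_1$. If there is a second window, then join $Z_2$ for an extra fee of at most 1. The value is at least
$$-10(j+1)^2-1-10(j+1)\ge-10(j+2)^2.$$

*Property (d) when $\hat J<-9$.* Here $J(Z)<-8$, so Lemma 5 gives $U^\circ_{t_0}(k_0)<-7$. Acting from another state costs at most 1, so $U^\circ_{t_0}(k)<-6$ for every live $k$.

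Consider the following closed policy from $k$. Copy $\pi^\star$ until it exits or the window ends. At an exit, pay the fee and continue with an optimal closed policy. The copied rewards have expectation at least $-1$, by optional stopping and $0\le V\le1$. Using (c),
$$-6>U^\circ_{t_0}(k)\ge-1-(1+R)\Pr\nolimits_{t_0}(X).$$
So $\Pr_{t_0}(X)\ge1/R$, which implies (d).

*Property (d) when $\hat J\ge-9$.* Let $X_1$ be the event of an exit by $\tau_1$, and let $E=F_1^c\cap X_1^c$. Apply (d) to the first sweep, and to the second sweep conditionally at $\tau_1$. This gives
$$\begin{aligned}\Pr\nolimits_{t_0}(F\setminus X)&=\Pr\nolimits_{t_0}(F_1\setminus X_1)+\Pr\nolimits_{t_0}\big((E\cap F_2)\setminus X\big)\\&\le R\Pr\nolimits_{t_0}(X_1)+R\Pr\nolimits_{t_0}(E\cap X)=R\Pr\nolimits_{t_0}(X).\end{aligned}$$

This completes the induction. Each level adds depth $O(\Lambda^3)$.

*The final window.* At level $\Lambda-1$, property (a) shows that $\tau<H$ implies $F$. Let $q$ be the probability that $\tau<H$ and $\pi^\star$ is still live at $\tau$. By (d), $q\le R(1-q)$, so $q\le1-1/(R+1)$.

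Run $5(R+1)\le55\Lambda^2$ such sweeps consecutively, ignoring their flags, and concatenate their tracks. The probability that the combined window ends before $H$ with $\pi^\star$ still live is at most $e^{-5}<0.01$. Since $V\le1$ and $V_H=0$, truncating $\pi^\star$ loses at most $0.01$. Since $V\ge0$, truncation cannot increase the optimal value.

Finally, (b) gives $J(Z)\ge-550\Lambda^3$, while $U_{t_0}(k_0)\le1$. ∎

**Proof of Theorem 8.** We construct, by induction on $K$, a solver for all systems of width $K$ with $|r|\le1$. It succeeds with probability at least $3/4$. Width 0 needs no solver.

Given the solver for width $K-1$, Lemmas 6 and 7 estimate any value of a normalized system of width $K$ within $0.02$, at depth $O(\Lambda^{20})$.

*Halving the error.* Suppose the chain carries estimates with $|\hat V_t(k)-V_t(k)|\le\Delta$ for all $t<H$ and all live $k$. Initially take $\hat V=0$ and $\Delta=H$.

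Put $h_t(k)=\hat V_t(k)-2\Delta$, with $h=0$ at $\bot$ and at time $H$. Keep the transitions and replace the rewards by
$$\mu_t(k,a)=\frac{\mathbb E_t\big[r_t(k,a)+h_{t+1}(\phi_t(k,a))\big]-h_t(k)}{4\Delta}.$$
The optimal values become $(V-h)/(4\Delta)$. At live states before time $H$, they lie in $[1/4,3/4]$.

It follows that $\mu\le3/4$. Raising any reward below $-1$ to $-1$ changes no value, because that action's value is then at most $-1/4$.

In one layer, estimate each $\mu_t(k,a)$ within $1/(100H)$ and clip it to $[-1,1]$. With these rewards, all values are within $0.01$ of $(V-h)/(4\Delta)$, so the system is normalized.

In a second layer, run the normalized solver from each live state. If its output is $w$, take $h+4\Delta w$ as the new estimate. The error is at most $4\Delta(0.01+0.02)<\Delta/2$. After $\lceil\log_2(H/\epsilon)\rceil$ repetitions, it is at most $\epsilon$.

*Cost.* Let $C(K,A,\epsilon)$ be the solver's cost, with $C(0,\cdot,\cdot)=1$. Every empirical average above needs $\mathrm{poly}(H/\epsilon)$ samples per trial. The recursive calls in Lemma 3 have at most $2KA$ actions. After their rewards are scaled to $[-1,1]$, they need accuracy $\epsilon'=10^{-5}H^{-4}$.

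Apply (2) first to the normalized solver and then to the halving layers. This gives
$$\log C(K,A,\epsilon)\le O\big(\Lambda^{20}\log(2H/\epsilon)\big)\Big(\log C(K-1,2KA,\epsilon')+\log(2HKA/\epsilon)\Big).$$
Throughout the recursion, the leading factor is $O(L^{21})$ and the number of actions is at most $(2K)^KA$. Since $L\ge2$, we obtain $\log C(K,A,\epsilon)\le L^{O(K)}$.

For the system of Section 4.1, one step of the chain takes $KA$ simulator calls and $O(K^2A)$ comparisons. Taking the median of $O(\log(2/\delta))$ runs proves the theorem. ∎

**Proof of Corollary 9.** The simulator still has width at most $K$ when started from a reachable state with its first action forced. At each visited state, use Theorem 8 with fresh noise to estimate every $Q_t^\star(s,a)$ within $\epsilon/(4H)$, each with failure probability at most $\epsilon/(2H^2A)$. Then act greedily on the estimates.

The expected value of $V_t^\star(s)-Q_t^\star(s,a)$ for the chosen action is at most
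$$\frac{\epsilon}{2H}+H\cdot\frac{\epsilon}{2H^2}=\frac{\epsilon}{H}.$$
These expected losses sum to the policy's suboptimality, which is therefore at most $\epsilon$. ∎
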